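# Second-order conic lower-bounding in adaptive discretization for semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower bounds for the global solution of semi-infinite programs whose lower-level feasible set is a polytope. The constraint is twice continuously differentiable, and a Lipschitz constant of its lower-level Hessian is known. At each discretization point we add valid conic cuts built from the second-order Taylor polynomial. Suppose that quadratic growth holds on both levels, and that any non-isolated active points satisfy upper-level strict complementarity and a transversality condition. Then the iterates split into finitely many subsequences that converge with order 3/2, and a constraint violation of $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ iterations. The Hessian may depend on the upper-level variables, the Reduction Ansatz is not needed, and there may be infinitely many active points. Under the Reduction Ansatz, upper-level linear independence and slightly more smoothness, iterates that converge to a minimizer of order two do so quadratically along the subsequence of each active point. These results extend a superlinear convergence theorem of Zingler and Mitsos. We also show that their subproblem can require $\Omega(\log(1/\varepsilon))$ discretization points in this setting.

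**Keywords:** semi-infinite optimization; adaptive discretization; cubic regularization; convergence order

## 1. Introduction

This paper concerns the global solution of the semi-infinite program

$$\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y, \tag{SIP}$$

with upper-level variables $x\in\mathbb R^{n_x}$, lower-level variables $y\in\mathbb R^{n_y}$ and optimal value $f^*$. The standard source of lower bounds is the method of Blankenship and Falk [1]. Its iterate $x^k$ solves

$$\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g(x,y^d)\le0\quad\forall d<k, \tag{LBP}$$

and the next discretization point $y^k$ solves, for $x=x^k$, the lower-level problem

$$G(x):=\max_{y\in\mathcal Y}\ g(x,y). \tag{LLP}$$

Every iteration thus costs two global solves, and convergence can be merely linear [2, Example 2.1]. Seidel and Küfer [2] obtain quadratic convergence by adding a constraint based on sensitivities, but their subproblems need not give lower bounds.

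Zingler and Mitsos [3] use derivatives to strengthen (LBP) while keeping it a relaxation. Their main result [3, Theorem 3.1] states superlinear convergence, without an order, of the subsequence belonging to each active lower-level point. It concerns minimizers of order at most two at which the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds. It further requires that

- the lower-level Hessian does not depend on $x$;
- the boxes generated during the run satisfy a condition that cannot be read off from the data [3, Assumption 3.2];
- the Reduction Ansatz holds, so that the active points are finite in number and nondegenerate.

We construct a relaxation for which the first two requirements disappear and the third is replaced by a weaker growth condition. At an isolated active point, quadratic growth suffices. Non-isolated active points are allowed if, in addition, they carry positive upper-level multipliers and the active set is transversal to the boundary of $\mathcal Y$.

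Under these conditions and upper-level quadratic growth, Theorem 3.1 gives order 3/2 along finitely many subsequences, and hence a doubly logarithmic iteration count. Theorem 3.2 gives order two for convergent iterates under the Reduction Ansatz, upper-level linear independence and slightly more smoothness. This is the order of [2], now with valid lower bounds.

The subproblem has to change for such results to hold: by Proposition 4.1, no choice of points and boxes makes the subproblem of [3] superlinear in general. Our subproblem is convex in the cases for which [3] establishes convexity. Its price is that it contains small matrix inequalities and needs the constant $L$ below.

**Assumption 1.1.** The set $\mathcal Y=\{y\mid Ay\le b\}$ is compact and has more than one point. The $n_b$ rows of $A$ are scaled to unit length.

**Assumption 1.2.** The function $g$ is twice continuously differentiable on an open set containing $\mathcal X\times\mathcal Y$. A constant $L>0$ is known with
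$$\|D_{2,2}g(x,y)-D_{2,2}g(x,y')\|\le L\|y-y'\|\qquad\forall x\in\mathcal X,\ y,y'\in\mathcal Y.$$

**Assumption 1.3.** The set $\mathcal X$ is nonempty and compact, and $f$ is continuous on it.

These assumptions hold throughout. The constant $L$ need not be tight, so one interval enclosure of the third derivatives in $y$, where available, is enough.

Norms are Euclidean or spectral. We write $D_1g$ and $D_2g$ for the derivatives with respect to $x$ and $y$, and $D_{2,2}g$ for the Hessian with respect to $y$. A subscript $J$ selects rows, and $J(y)$ is the set of rows active at $y$. The letters $c$ and $C$ denote positive constants that do not depend on iteration indices and may change from line to line. Standard definitions are collected in the appendix.

Section 2 reviews earlier work and constructs the relaxation. Section 3 proves the convergence results. Section 4 examines their scope and sharpness, and Section 5 concludes.

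## 2. Discretization-based lower-bounding with second-order information

One way to use derivatives is to let the discretization point move with $x$. Djelassi [4] uses a projected linearization of the lower-level solution, and Turan, Jäschke and Kannan [5] optimize such rules. The resulting cuts are valid but in general nonconvex, even for linear problems. Seidel and Küfer [2] insert the linearization into the lower-level Lagrangian. Their quadratic rate requires the Reduction Ansatz, EMFCQ, strong stability and a single active point per constraint.

A second way is to keep $y^d$ fixed and maximize an underestimator of $g(x,\cdot)$. Okuno et al. [6] do this with a scalar curvature bound. Zingler and Mitsos use the cut

$$g(x,y^d)+\max_{y^d+h\in\mathcal Y\cap\bar{\mathcal Y}^d}\Big\{D_2g(x,y^d)h-\tfrac12h^TB^dh\Big\}\le0. \tag{1}$$

Here $\bar{\mathcal Y}^d$ is a box containing $y^d$, and the constant matrix $B^d\succeq0$ is chosen so that the quadratic model underestimates $g$ on $\mathcal X\times\bar{\mathcal Y}^d$. They remove the inner maximization by duality. We adopt this scheme of underestimating and dualizing.

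Fast local methods are also known in some degenerate situations. Stein and Tezel [7] analyse a semismooth Newton method for convex lower levels without strict complementarity. Gebken and Ulbrich [8] minimize maxima of smooth functions using higher-order Taylor models in $x$ and a growth condition. They prove superlinear convergence of the serious steps, and of all steps for certain finite maxima. Neither method is based on global relaxations.

### 2.1. Overview of the approach

Let
$$T^d(x,h):=g(x,y^d)+D_2g(x,y^d)h+\tfrac12h^TD_{2,2}g(x,y^d)h .$$
By Assumption 1.2,

$$|g(x,y^d+h)-T^d(x,h)|\le\tfrac L6\|h\|^3\qquad\text{for }x\in\mathcal X,\ y^d+h\in\mathcal Y. \tag{2}$$

Subtracting a cubic term from $T^d$, as in the method of Nesterov and Polyak [9], therefore gives an underestimator with the correct Hessian for every $x$. This underestimator is not concave, so its maximum over a polytope cannot be dualized as in (1).

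We deal with this in two steps. First, we maximize only over a few subsets of $\mathcal Y$, each described by one ball and at most one linear inequality within a subspace. These subsets need not cover a neighbourhood of $y^d$ of fixed size, but Section 3 shows that they contain the points that matter. Second, we convexify the maximization over each subset, which costs only a constant factor in the cubic term.

### 2.2. Construction of patches around discretization points

Let $\sigma:=b-Ay^d$ be the slack vector. It has a positive entry, because $\mathcal Y$ is bounded and not a single point. For each distinct positive entry $R$ of $\sigma$, put

$$J:=\{i\mid\sigma_i<R\},\qquad \mathcal W:=\{h\mid A_Jh\in\operatorname{span}\{\sigma_J\}\},\qquad \ell(h):=1-\frac{\sigma_J^TA_Jh}{\|\sigma_J\|^2}.$$

If $\sigma_J=0$ we set $\ell\equiv1$. If $J$ is empty we set $\ell\equiv1$ and $\mathcal W=\mathbb R^{n_y}$. We call $(R,\mathcal W,\ell)$ a *patch* at $y^d$. There are at most $n_b$ patches.

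For $h\in\mathcal W$ we have $b_J-A_J(y^d+h)=\ell(h)\sigma_J$, so the small slacks are all multiplied by the same factor. The other slacks are at least $R$ at $y^d$. Hence

$$h\in\mathcal W,\quad\ell(h)\ge0,\quad\|h\|\le R\quad\Longrightarrow\quad y^d+h\in\mathcal Y. \tag{3}$$

The patch with the smallest $R$ is called the *first patch*. It has $\ell\equiv1$ and $\mathcal W=\ker A_{J(y^d)}$, and this subspace contains the subspaces of all other patches at $y^d$.

### 2.3. Construction of the conic cut

Fix a patch. A *moment functional* is a linear functional $\Lambda$ on the polynomials of degree at most two on $\mathcal W$, such that $\Lambda(1)=1$ and $\Lambda$ is nonnegative on squares. In orthonormal coordinates of $\mathcal W$, it is given by $m=\Lambda(h)$ and $Z=\Lambda(hh^T)$ with $Z\succeq mm^T$. Define

$$\begin{aligned}
g^\dagger(x,y^d,R):=\sup_{\Lambda,\ \tau\ge0}\quad&\Lambda(T^d(x,\cdot))-4L\tau\\
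\text{s.t.}\quad&\Lambda(\|h\|^2)\le\tau^{2/3},&&\|\Lambda(\ell h)\|^3\le\tau\,\Lambda(\ell)\,\Lambda(\ell^2),\\
&\Lambda(\|h\|^2)\le R^2/4,&&\|\Lambda(\ell h)\|\le\tfrac R2\Lambda(\ell).
\end{aligned}\tag{CUT}$$

The last two constraints are those of Sturm and Zhang [10] for a ball intersected with a half-space. The first two account for the cubic term. For moment relaxations of unconstrained regularized models, see [11].

The following lemma shows that every feasible point of (CUT) comes from a probability distribution on $\mathcal Y$ with a controlled third moment.

**Lemma 2.1.** *Let $(\Lambda,\tau)$ be feasible in (CUT). There is a random vector $\xi$ with finitely many values in $\mathcal W$ such that $y^d+\xi\in\mathcal Y$, $\ \mathbb E\|\xi\|^3\le21\tau$, and $\mathbb E\,q(\xi)=\Lambda(q)$ for all polynomials $q$ of degree at most two.*

*Proof.* Write $\ell(h)=1+a^Th$ on $\mathcal W$, and put
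$$\Sigma:=Z-mm^T,\qquad r^2:=\Lambda(\|h\|^2),\qquad\mu:=\Lambda(\ell),\qquad s:=(a^T\Sigma a)^{1/2}.$$
Let $v:=\Sigma a/s$ if $s>0$, and $v:=0$ otherwise. Then
$$a^Tv=s,\qquad\Lambda(\ell h)=\mu m+sv,\qquad\Lambda(\ell^2)=\mu^2+s^2 .$$
The last constraint of (CUT) gives $\mu\ge0$, and it forces $s=0$ if $\mu=0$.

The matrix $\Sigma':=\Sigma-vv^T$ is positive semidefinite by the Cauchy–Schwarz inequality, and $\Sigma'a=0$. Write $\Sigma'=\sum_jv_jv_j^T$ with orthogonal vectors $v_j$, and let $\eta:=\sum_j\pm v_j$ with independent uniform signs. Then $a^T\eta=0$ and $\|m\|^2+\|v\|^2+\|\eta\|^2=r^2$.

Let $\beta:=s/\mu$ if $s>\mu$, and $\beta:=1$ otherwise. Independently of $\eta$, let $\zeta$ equal $\beta$ with probability $1/(1+\beta^2)$ and $-1/\beta$ otherwise. It has mean zero and variance one. Hence
$$\xi:=m+\zeta v+\eta$$
has mean $m$ and covariance $\Sigma$. Moreover, $\ell(\xi)=\mu+s\zeta\ge\mu-s/\beta\ge0$.

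If $|\zeta|\le1$, then $\|\xi\|\le\sqrt3\,r\le R$. The only other possibility is $\zeta=s/\mu>1$. In that case $\xi=w+\eta$ with $w:=\Lambda(\ell h)/\mu$, so $\|\xi\|\le\|w\|+r\le R$, and
$$\mathbb P(\zeta>1)\,\|w\|^3=\frac{\|\Lambda(\ell h)\|^3}{\mu\,(\mu^2+s^2)}\le\tau .$$
Thus $y^d+\xi\in\mathcal Y$ by (3). Since $r\le\tau^{1/3}$, Minkowski's inequality gives $\mathbb E\|\xi\|^3\le(\sqrt3+1)^3\tau\le21\tau$. ∎

**Proposition 2.1.** *Let $x\in\mathcal X$. For $h\in\mathcal W$ with $\ell(h)\ge0$ and $\|h\|\le R/2$,*

$$g^\dagger(x,y^d,R)\ge g(x,y^d+h)-5L\|h\|^3. \tag{4}$$

*For every feasible point $(\Lambda,\tau)$ of (CUT), with $\xi$ from Lemma 2.1,*

$$\Lambda(T^d(x,\cdot))-4L\tau\ \le\ \mathbb E\,g(x,y^d+\xi)-\tfrac L2\tau\ \le\ \max_{y\in\mathcal Y}\Big\{g(x,y)-\tfrac L{42}\|y-y^d\|^3\Big\}. \tag{5}$$

*In particular, $g(x,y^d)\le g^\dagger(x,y^d,R)\le G(x)$.*

*Proof.* Evaluation at $h$, together with $\tau=\|h\|^3$, is feasible in (CUT). So (4) follows from (2). Both inequalities in (5) follow from (2) and $\mathbb E\|\xi\|^3\le21\tau$. ∎

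The inner maximization can now be removed.

**Proposition 2.2.** *For $x\in\mathcal X$, the inequality $g^\dagger(x,y^d,R)\le0$ holds if and only if there are $\beta,\gamma\in\mathbb R^3_+$, $\nu\in\mathbb R^2_+$, $\lambda\in\mathbb R$ and $v,w\in\mathcal W$ with*
$$|\lambda|^3\le27\beta_1\beta_2\beta_3,\qquad\|v\|^3\le27\gamma_1\gamma_2\gamma_3,\qquad\|w\|\le\nu_2,\qquad\beta_1+\beta_2+\gamma_1\le4L,$$
*such that the quadratic polynomial*
$$q(h):=T^d(x,h)+\beta_3-\lambda\|h\|^2+\nu_1\Big(\tfrac{R^2}4-\|h\|^2\Big)+\ell(h)\Big(\gamma_2+\gamma_3\ell(h)+\tfrac R2\nu_2-(v+w)^Th\Big)$$
*is nonpositive on $\mathcal W$.*

*Proof.* The first two constraints of (CUT) say that $(\tau,\tau,1,\Lambda(\|h\|^2))$ and $(\tau,\Lambda(\ell),\Lambda(\ell^2),\Lambda(\ell h))$ lie in convex cones of the form $\{(t,z)\mid t\in\mathbb R^3_+,\ \|z\|^3\le t_1t_2t_3\}$. By the inequality of arithmetic and geometric means, the dual cones have the same form with an extra factor 27. With the stated multipliers, the Lagrangian is
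$$\Lambda(q)+(\beta_1+\beta_2+\gamma_1-4L)\tau .$$
Nonnegative quadratic polynomials are sums of squares, and point evaluations are moment functionals. So the supremum of the Lagrangian over $\Lambda$ and $\tau\ge0$ is $\sup_{\mathcal W}q$ if $\beta_1+\beta_2+\gamma_1\le4L$, and is infinite otherwise.

The point $m=0$, $Z=\epsilon I$, $\tau=1$ is strictly feasible for small $\epsilon>0$, and the value of (CUT) is finite by (5). A convex program with these two properties has no duality gap, and its dual optimum is attained [12, Section 8.6]. ∎

Nonpositivity of $q$ is a matrix inequality of order at most $n_y+1$. It is linear in the $O(n_y)$ new variables and in $g(x,y^d)$, $D_2g(x,y^d)$ and $D_{2,2}g(x,y^d)$. No new variable appears as an argument of $g$.

### 2.4. Summary of the algorithm

The lower-bounding problem of iteration $k$ is

$$\min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad g^\dagger(x,y^d,R)\le0\quad\text{for all }d<k\text{ and all patches at }y^d. \tag{LBP-CONIC}$$

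By Proposition 2.1, it is a relaxation of (SIP) that is at least as tight as (LBP). By Proposition 2.2, it is a finite single-level problem. The feasible $\Lambda$ in (CUT) form a bounded set, so $g^\dagger$ is continuous in $x$ and the minimum is attained whenever the problem is feasible.

Suppose that $\mathcal X$ and $f$ are convex, and that $g$ is the sum of a function affine in $x$ and a convex function of $x$ alone. Then $g^\dagger$ is a supremum of convex functions of $x$, so (LBP-CONIC) is convex.

**Algorithm 1.** For $k=0,1,2,\dots$:

1. Solve (LBP-CONIC) globally. If it is infeasible, stop: (SIP) is infeasible. Otherwise call the solution $x^k$.
2. Solve (LLP) globally at $x^k$, obtaining $y^k$ and $\alpha_k:=G(x^k)$.
3. If $\alpha_k\le0$, stop: $x^k$ solves (SIP). Otherwise construct the patches at $y^k$.

## 3. Convergence

In this section we assume that Algorithm 1 does not stop, so that $\alpha_k>0$ for all $k$. Global convergence follows from the argument of [1].

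**Proposition 3.1.** *We have $\alpha_k\to0$ and $f(x^k)\uparrow f^*$. Every accumulation point of $\{x^k\}$ is a global minimizer of (SIP).*

*Proof.* For $d<k$ we have $g(x^k,y^d)\le0$, and hence $\alpha_d\le g(x^d,y^d)-g(x^k,y^d)$. By uniform continuity, $\alpha_k\to0$ along every convergent subsequence of iterates. Compactness gives $\alpha_k\to0$. So accumulation points are feasible. The remaining claims follow from $f(x^k)\le f(x^{k+1})\le f^*$. ∎

Fix an infinite index set $\mathcal I$ along which $x^k\to x^*$, and put
$$e_k:=\|x^k-x^*\|,\qquad\mathcal Y^*:=\{y\in\mathcal Y\mid g(x^*,y)=0\}.$$
Then $G(x^*)=0$, and all accumulation points of $\{y^k\}_{k\in\mathcal I}$ lie in the compact active set $\mathcal Y^*$.

**Assumption 3.1 (Upper-level growth).** We have $\|x-x^*\|^2\le C\,G(x)$ for all $x\in\mathcal X$ near $x^*$ with $f(x)\le f^*$.

Theorem 3.1 uses this assumption only at the iterates, where it reads $e_k^2\le C\alpha_k$. The analysis in [3] rests on the same estimate [3, Theorem A.1]. For completeness, we recall the known argument (cf. [13]) that derives it from the usual hypotheses.

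**Lemma 3.1.** *Let $f$ be Lipschitz near $x^*$, let $x^*$ be a minimizer of order $\rho\ge1$, and let EMFCQ hold. Then $\|x-x^*\|^\rho\le C\,G(x)$ for all $x\in\mathcal X$ near $x^*$ with $f(x)\le f^*$. In particular, Assumption 3.1 holds if $\rho\le2$.*

*Proof.* If $G(x)\le0$, then $x=x^*$. Otherwise let $u$ be the EMFCQ direction and put $x':=x+2G(x)u\in\mathcal X$. For $y$ near $\mathcal Y^*$ we have $g(x',y)\le g(x,y)-G(x)\le0$. For all other $y$, continuity gives $g(x',y)<0$. Thus $x'$ is feasible, and $c\|x'-x^*\|^\rho\le f(x')-f(x)\le C\,G(x)$. Since $\|x'-x\|\le C\,G(x)$, the claim follows. ∎

For non-isolated active points we need a form of upper-level strict complementarity.

**Definition 3.1.** A point $z\in\mathcal Y^*$ is *strongly active* if there are finitely many points $z_1=z,z_2,\ldots\in\mathcal Y^*$ and numbers $\lambda_i>0$ such that
$$f(x)+\sum_i\lambda_i\,g(x,z_i)\ge f^*-C\|x-x^*\|^2\qquad\text{for all }x\in\mathcal X\text{ near }x^*.$$

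If $f$ is twice continuously differentiable and $\mathcal X$ is convex, this means that $z$ has positive weight in some KKT multiplier of (SIP).

For $\bar y\in\mathcal Y^*$, let $\mathcal E(\bar y):=\{y\in\mathcal Y\mid D_2g(x^*,\bar y)(y-\bar y)=0\}$ be the face of $\mathcal Y$ exposed by the lower-level gradient.

**Assumption 3.2 (Lower-level growth).** Every $\bar y\in\mathcal Y^*$ has a neighbourhood $\mathcal N$ and a constant $c>0$ for which one of the following holds.

(a) $g(x^*,y)\le-c\|y-\bar y\|^2$ for all $y\in\mathcal E(\bar y)\cap\mathcal N$.

(b) All points of $\mathcal Y^*\cap\mathcal N$ are strongly active. For every $y\in\mathcal E(\bar y)\cap\mathcal N$ there is $z\in\mathcal Y^*$ with $A_{J(\bar y)}(y-z)=0$ and $g(x^*,y)\le-c\|y-z\|^2$.

The Reduction Ansatz implies (a) at every active point. Condition (a) itself requires neither linear independence nor strict complementarity, and it allows the maximizer to split into several when $x$ is perturbed.

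Condition (b) covers continua of active points. If $\bar y$ is interior to $\mathcal Y$, its inequality is just $g(x^*,y)\le-c\operatorname{dist}(y,\mathcal Y^*)^2$. On the boundary it includes a transversality requirement: $\mathcal Y^*$ must be reachable by a move parallel to the active facets.

The next lemma shows that one patch at $y^k$ contains the beginning of a ray that starts at an active point and passes through $y^k$.

**Lemma 3.2.** *Let Assumption 3.2 hold and let $\bar y\in\mathcal Y^*$. Put $\mathcal Z:=\{\bar y\}$ in case (a) and $\mathcal Z:=\mathcal Y^*\cap\mathcal N$ in case (b). There is $\epsilon>0$ such that every large $k\in\mathcal I$ with $\|y^k-\bar y\|<\epsilon$ admits a decomposition $y^k=z^k+h^k$ with $z^k\in\mathcal Z$ and the following properties:*

1. *$\|h^k\|\le Ce_k$;*
2. *$D_2g(x^*,z^k)h^k=0$;*
3. *some patch at $y^k$ with $R\ge\epsilon$ satisfies $h^k\in\mathcal W$ and $\ell((\theta-1)h^k)\ge0$ for all $\theta\ge0$.*

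*Proof.* We first use the face identification argument of Burke and Moré [14]. By first-order optimality of $\bar y$, the linear function $y\mapsto D_2g(x^*,\bar y)y$ is maximized over $\mathcal Y$ exactly on $\mathcal E(\bar y)$. Since $\mathcal Y$ has finitely many vertices, every sufficiently close linear function has all its maximizers in $\mathcal E(\bar y)$. The point $y^k$ maximizes $y\mapsto D_2g(x^k,y^k)y$. Hence $y^k\in\mathcal E(\bar y)$ for small $\epsilon$ and large $k$.

Decrease $\epsilon$ so that $\mathcal N$ contains the ball of radius $2\epsilon$ around $\bar y$, and so that all positive slacks at $\bar y$ are at least $3\epsilon$. Take $z^k:=\bar y$ in case (a). In case (b), take the point $z$ that the assumption provides for $y=y^k$. Since $g(x^k,y^k)\ge g(x^k,z^k)$,
$$c\|h^k\|^2\le g(x^*,z^k)-g(x^*,y^k)\le\int_0^1\big[D_2g(x^k,z^k+th^k)-D_2g(x^*,z^k+th^k)\big]h^k\,dt\le Ce_k\|h^k\|.$$
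This proves property 1, and it shows that $z^k\in\mathcal Z$ for large $k$.

Let $J:=J(\bar y)$. At $y^k$, the slacks in $J$ are below $\epsilon$ and all others exceed $2\epsilon$. So $J$ is the row set of a patch at $y^k$ with $R>2\epsilon$.

In case (a), property 2 holds because $y^k\in\mathcal E(\bar y)$. Furthermore $A_Jh^k=-\sigma_J$. Hence $h^k\in\mathcal W$, and $\ell((\theta-1)h^k)$ equals $\theta$ if $\sigma_J\ne0$ and $1$ otherwise.

In case (b), we have $A_Jh^k=0$, so $h^k\in\mathcal W$ and $\ell((\theta-1)h^k)=1$. For large $k$, both points $z^k\pm h^k$ lie in $\mathcal Y$. Since $z^k$ maximizes $g(x^*,\cdot)$, property 2 follows. ∎

We can now state the main result.

**Theorem 3.1.** *Let $x^k\to x^*$ along $\mathcal I$, and let Assumptions 3.1 and 3.2 hold at $x^*$. After finitely many indices are removed, $\mathcal I$ can be partitioned into finitely many subsequences such that any two indices $d<k$ of the same subsequence satisfy*

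$$\alpha_k\le C\|x^d-x^*\|^3,\qquad\|x^k-x^*\|\le C\|x^d-x^*\|^{3/2},\qquad\alpha_k\le C\alpha_d^{3/2}. \tag{6}$$

*If the Reduction Ansatz holds at $x^*$, it suffices to partition according to the active point that $y^k$ approaches.*

*Proof.* By Assumption 3.1 we have $e_k^2\le C\alpha_k$, so it is enough to prove the first inequality in (6). Cover $\mathcal Y^*$ by finitely many of the open balls from Lemma 3.2, and assign each large $k\in\mathcal I$ to a ball that contains $y^k$. In Steps 1–3 we consider the indices assigned to one ball, with centre $\bar y$. Put $u^k:=x^k-x^*$.

Let $Q_z$ be one half of the quadratic form of the full Hessian of $g$ at $(x^*,z)$. For $z\in\mathcal Y^*$ and $z+h\in\mathcal Y$ with $D_2g(x^*,z)h=0$, Taylor's theorem gives

$$g(x^*+u,z+h)=D_1g(x^*,z)u+Q_z(u,h)+o(\|u\|^2+\|h\|^2), \tag{7}$$

uniformly in $z$.

*Step 1: the rescaled iterates are bounded.* Let $P$ be the orthogonal projection onto the span of the gradients $D_1g(x^*,z)^T$, $z\in\mathcal Z$. We claim that
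$$\hat u^k:=\frac{u^k}{\sqrt{\alpha_k}},\qquad\hat h^k:=\frac{h^k}{\sqrt{\alpha_k}},\qquad\phi^k:=\frac{Pu^k}{\alpha_k}$$
are bounded. For the first two, this follows from $\|h^k\|\le Ce_k\le C\sqrt{\alpha_k}$.

For $\phi^k$, it suffices to show $D_1g(x^*,z)u^k=O(\alpha_k)$ for each fixed $z\in\mathcal Z$, because finitely many of these gradients span the range of $P$. In case (a), equation (7) gives $\alpha_k=D_1g(x^*,\bar y)u^k+O(e_k^2)$, as required. In case (b), Definition 3.1 gives
$$\lambda_1g(x^k,z)\ge f^*-f(x^k)-Ce_k^2-\sum_{i\ge2}\lambda_i\alpha_k\ge-C\alpha_k .$$
Also $g(x^k,z)\le\alpha_k$ and $g(x^k,z)=D_1g(x^*,z)u^k+O(e_k^2)$. This proves the claim.

*Step 2: an earlier ray detects half of the violation.* Fix $\delta>0$. Split the indices into finitely many classes such that, within each class,
$$\|\hat u^k-\hat u^d\|\le\delta,\qquad\|\phi^k-\phi^d\|\le\delta .$$
For $d<k$ in the same class, put $\theta:=\sqrt{\alpha_k/\alpha_d}$ and
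$$\tilde y:=z^d+\theta h^d=z^d+\sqrt{\alpha_k}\,\hat h^d .$$
Then $\tilde y-y^d=(\theta-1)h^d$, and

$$\|\tilde y-y^d\|\le C(e_d+\sqrt{\alpha_k}). \tag{8}$$

For large $d$ this is at most $\epsilon/2$. By property 3 of Lemma 3.2 and by (3), we get $\tilde y\in\mathcal Y$, and (4) applies with $h=\tilde y-y^d$. This is true whether or not $\theta\le1$.

Apply (7) twice at $z=z^d$:
$$\begin{aligned}
g(x^k,\tilde y)/\alpha_k&=D_1g(x^*,z^d)\phi^k+Q_{z^d}(\hat u^k,\hat h^d)+o(1),\\
1=g(x^d,y^d)/\alpha_d&=D_1g(x^*,z^d)\phi^d+Q_{z^d}(\hat u^d,\hat h^d)+o(1).
\end{aligned}$$
The error terms tend to zero as $d\to\infty$, uniformly in $k>d$. By Step 1, the two right-hand sides differ by at most $C\delta+o(1)$, where $C$ does not depend on $\delta$. Choose $\delta$ with $C\delta\le1/4$. Then $g(x^k,\tilde y)\ge\alpha_k/2$ for all large $d<k$ in one class.

*Step 3: use of the cut.* The iterate $x^k$ satisfies all cuts at $y^d$. By (4) and (8),
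$$\tfrac12\alpha_k\le g(x^k,\tilde y)\le5L\|\tilde y-y^d\|^3\le Ce_d^3+C\alpha_k^{3/2}.$$
Since $\alpha_k\to0$, the last term can be absorbed on the left. This proves (6).

*Step 4: the Reduction Ansatz.* By Lemma A.1, every large $k\in\mathcal I$ has $y^k=\pi^i(x^k)$ for exactly one $i$. Let $d<k$ be large indices with the same $i$. Then $y^k$ and $y^d$ have the same active rows. So $y^k-y^d$ lies in the subspace of the first patch at $y^d$, whose radius is bounded away from zero. By (4),

$$\alpha_k\le5L\|y^k-y^d\|^3. \tag{9}$$

Since $\|y^k-y^d\|\le C(e_d+e_k)\le C(e_d+\sqrt{\alpha_k})$, we conclude as in Step 3. ∎

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold at every accumulation point of the iterates. Then the number of indices $k$ with $\alpha_k>\varepsilon$ is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. If $f$ is Lipschitz near these points, the same holds for the number of indices with $f^*-f(x^k)>\varepsilon$.*

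*Proof.* By Assumption 3.1, each accumulation point is an isolated global minimizer. The set of accumulation points is compact, so it is finite. Theorem 3.1 therefore splits all large indices into finitely many subsequences on which $C^2\alpha_k\le(C^2\alpha_d)^{3/2}$. Discard finitely many indices so that $C^2\alpha_k\le1/2$. After $j$ steps along any subsequence, we then have $C^2\alpha_k\le2^{-(3/2)^j}$. This proves the first claim. The second follows from $f^*-f(x^k)\le C\sqrt{\alpha_k}$. ∎

**Remark 3.1.** Without the Reduction Ansatz, the number of subsequences comes from a covering argument and may be large. The constants in Corollary 3.1 depend on the problem and on the run. The proofs use only that $x^k\in\mathcal X$ satisfies the earlier cuts and that $f(x^k)\le f^*$. Both results therefore remain true if further valid cuts, such as (1), are added.

In the regular case the order improves to two.

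**Theorem 3.2.** *Let the whole sequence $\{x^k\}$ converge to a minimizer $x^*$ of order $\rho\le2$. Let the Reduction Ansatz hold at $x^*$, with $\mathcal Y^*=\{\bar y^1,\dots,\bar y^p\}$. Assume further that*

- *$f$ is twice continuously differentiable near $x^*$, and $D_{2,2}g$ is Lipschitz in $(x,y)$ near $\{x^*\}\times\mathcal Y$;*
- *near $x^*$, the set $\mathcal X$ is given by twice continuously differentiable inequalities $G_i(x)\le0$, $p<i\le q$ (possibly none), all active at $x^*$;*
- *the vectors $D_1g(x^*,\bar y^i)$, $i\le p$, and $DG_i(x^*)$, $p<i\le q$, are linearly independent.*

*Then*
$$\|x^k-x^*\|\le C\|x^d-x^*\|^2$$
*for all large $d<k$ such that $y^d$ and $y^k$ lie near the same active point. If $p=1$, the whole sequence converges Q-quadratically.*

*Proof.* Linear independence implies EMFCQ. So Lemma 3.1 and Theorem 3.1 give $e_k^2\le C\alpha_k$ and $\alpha_k\le Ce_d^3$. It therefore suffices to prove

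$$e_k\le C\alpha_k^{2/3}. \tag{10}$$

Fix a large $k$ and write $\alpha:=\alpha_k$. We use $\pi^i$, $\mathcal N_i$ and $G_i$, $i\le p$, from Lemma A.1.

*Step 1: a comparison point.* By linear independence, there is a local $C^2$ change of coordinates $x=\psi(v,w)$ with $\psi(0,0)=x^*$ and $v=(G_1(x),\dots,G_q(x))$. Write $x^k=\psi(v,w)$, let $v^+$ be the positive part of $v$, and put $t:=\|(v-v^+,w)\|$. Then $\max_iv_i^+=\alpha$, and $v_i^+=0$ for $i>p$. Also
$$t\le Ce_k\le C\sqrt\alpha,\qquad e_k\le C(t+\alpha).$$

For a constant $K$ to be chosen, define
$$\kappa:=K\alpha^{2/3}t,\qquad\hat x:=\psi(v^+-\kappa\mathbf 1,0),$$
where $\mathbf 1$ is the vector of ones. For $k$ large, depending on $K$, we have $\kappa\le\min\{t,\alpha\}$. Hence
$$\hat x\in\mathcal X,\qquad G(\hat x)\le\alpha,\qquad\|\hat x-x^*\|\le C\alpha,\qquad\|\hat x-x^k\|\le Ct .$$
These constants, and those in Steps 2 and 3, do not depend on $K$. We show that, for suitable $K$, the point $\hat x$ is feasible in the subproblem of iteration $k$.

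*Step 2: location of a violated cut.* Suppose that a cut at $y^d$, $d<k$, is violated at $\hat x$. Choose a feasible $(\Lambda,\tau)$ with positive objective value, and let $\xi$ be as in Lemma 2.1. Thus

$$\mathbb E\,T^d(\hat x,\xi)-4L\tau>0. \tag{11}$$

By (5), we have $\tau\le2\alpha/L$, and some $y\in\mathcal Y$ satisfies $g(\hat x,y)>\frac L{42}\|y-y^d\|^3$. This $y$ lies in some $\mathcal N_i$. It follows that $G_i(\hat x)>0$, so $v_i>0$ and

$$G_i(x^k)-G_i(\hat x)=\kappa. \tag{12}$$

Moreover, $\|y-y^d\|\le C\alpha^{1/3}$ and $c\|y-\bar y^i\|^2\le g(\hat x,y)-g(x^*,y)\le C\alpha$. Therefore $\|y^d-\bar y^i\|\le C\alpha^{1/3}$.

For $d$ beyond a fixed index, this implies $y^d=\pi^i(x^d)$. For the finitely many earlier $d$, it implies $y^d=\bar y^i$ once $k$ is large. In both cases $J(y^d)=J(\bar y^i)$. So the first patch at $y^d$ has the subspace $\mathcal V:=\ker A_{J(\bar y^i)}$ and a radius bounded away from zero, and $\xi\in\mathcal V$.

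*Step 3: transfer of the violation to $x^k$.* Let $\Delta:=\pi^i(x^k)-\pi^i(\hat x)\in\mathcal V$, so that $\|\Delta\|\le Ct$. Let $\Lambda'$ be the moment functional of $\xi+\Delta$ on $\mathcal V$, and put $\tau':=(\tau^{1/3}+\|\Delta\|)^3$. Then
$$\|\Lambda'(h)\|\le\Lambda'(\|h\|^2)^{1/2}\le(\tau')^{1/3}\le C\alpha^{1/3},\qquad\tau'-\tau\le C\alpha^{2/3}t .$$
The first patch has $\ell\equiv1$, so $(\Lambda',\tau')$ is feasible in (CUT) for that patch.

To compare the objective values, put $s:=y^d+\xi-\pi^i(\hat x)\in\mathcal V$. Since $D_2g(x,\pi^i(x))$ vanishes on $\mathcal V$,
$$\Gamma(x):=g(x,\pi^i(x)+s)-G_i(x)=\int_0^1(1-\vartheta)\,s^TD_{2,2}g(x,\pi^i(x)+\vartheta s)\,s\,d\vartheta .$$
For $x\in\{\hat x,x^k\}$, all lower-level arguments lie within distance $\|\Delta\|$ of $\mathcal Y$. Hence $|\Gamma(x^k)-\Gamma(\hat x)|\le Ct\|s\|^2$.

Next let $\omega(x,h):=g(x,y^d+h)-T^d(x,h)$. The integral form of the remainder shows that $\omega(\cdot,h)$ is Lipschitz with constant $C\|h\|^2$. Also $\|D_2\omega(x,h)\|\le C\|h\|^2$. Hence
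$$|\omega(x^k,\xi+\Delta)-\omega(\hat x,\xi)|\le Ct\,(\|\xi\|^2+\|\Delta\|^2).$$

By construction,
$$\begin{aligned}
T^d(x^k,\xi+\Delta)&=G_i(x^k)+\Gamma(x^k)-\omega(x^k,\xi+\Delta),\\
T^d(\hat x,\xi)&=G_i(\hat x)+\Gamma(\hat x)-\omega(\hat x,\xi).
\end{aligned}$$
Each of $\mathbb E\|\xi\|^2$, $\mathbb E\|s\|^2$ and $\|\Delta\|^2$ is at most $C\alpha^{2/3}$. Taking expectations and using (11) and (12), we obtain
$$\Lambda'(T^d(x^k,\cdot))-4L\tau'>\kappa-C_1\alpha^{2/3}t,$$
with $C_1$ independent of $K$. For $K:=C_1$, this says that $x^k$ violates a cut at $y^d$, which is impossible. So $\hat x$ is feasible in the subproblem.

*Step 4: comparison of objective values.* Let $F:=f\circ\psi$. Optimality of $x^k$ gives
$$F(v,w)\le f(\hat x)\le F(v^+,0)+C\kappa .$$
The point $\psi(v-v^+,w)$ is feasible in (SIP), and $F$ has bounded second derivatives near the origin. Therefore
$$F(v,w)-F(v^+,0)\ge F(v-v^+,w)-F(0,0)-C\alpha t\ge ct^2-C\alpha t .$$
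Together these give $ct^2\le C\alpha t+CK\alpha^{2/3}t$. Hence $t\le C\alpha^{2/3}$, which proves (10). ∎

For convex problems with positive multipliers, upper-level growth is not needed for fast decay of the violation.

**Proposition 3.2.** *Let $x^k\to x^*$ along $\mathcal I$, and let the Reduction Ansatz hold at $x^*$. Suppose that there are $\lambda_1,\dots,\lambda_p>0$ with $f(x)+\sum_i\lambda_ig(x,\bar y^i)\ge f^*$ for all $x\in\mathcal X$ near $x^*$. (For a convex problem, any positive KKT multipliers have this property.) Then $\alpha_k\le C\alpha_d^{3/2}$ for all large $d<k$ in $\mathcal I$ such that $y^d$ and $y^k$ lie near the same active point.*

*Proof.* From $f(x^k)\le f^*$ and $g(x^k,\bar y^j)\le\alpha_k$ for all $j$, we obtain $g(x^k,\bar y^i)\ge-C\alpha_k$ for every $i$. Let $y^k=\pi^i(x^k)$. The difference $\bar y^i-y^k$ lies in $\ker A_{J(\bar y^i)}$. On this subspace $D_2g(x^k,y^k)$ vanishes, and $D_{2,2}g$ is uniformly negative definite near $(x^*,\bar y^i)$. Hence
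$$c\|y^k-\bar y^i\|^2\le\alpha_k-g(x^k,\bar y^i)\le C\alpha_k .$$
The same bound holds for $d$. Inequality (9) was derived without Assumption 3.1, and it now gives $\alpha_k\le C\alpha_d^{3/2}+C\alpha_k^{3/2}$. The last term can be absorbed on the left. ∎

## 4. Examples

We first show that the cuts (1) cannot achieve the rates of Section 3. The example is a variation of [2, Example 2.1].

**Proposition 4.1.** *Let $\mathcal X=[-1,1]\times[-2,2]\times[1,2]$, $\mathcal Y=[-2,2]$ and*
$$f(x)=x_2-\tfrac34x_1^2+2(x_3-1),\qquad g(x,y)=2x_1y-x_3y^2-x_2 .$$
*The unique minimizer satisfies the regularity hypotheses of Theorem 3.2. For any $k$ discretization points, any boxes and any valid $B^d$, the lower bound obtained from the cuts (1) is at most $f^*-49^{-k}/32$.*

*Proof.* Feasibility means $x_2\ge x_1^2/x_3$. On $\mathcal X$ we have
$$f(x)\ge(x_2-x_1^2/x_3)+\tfrac14x_1^2+(x_3-1).$$
So $x^*=(0,0,1)$ is the unique minimizer, it has order two, and $f^*=0$. The only active point is $y=0$, and it is nondegenerate. The active upper-level gradients are $(0,-1,0)$ and $(0,0,-1)$.

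Validity at $x_3=2$ forces $\frac12B^dh^2\ge2h^2$ on the box. At $x=(t,x_2,1)$, the left-hand side of (1) is therefore at most

$$\max_{y\in\mathbb R}\big\{g(x,y)-(y-y^d)^2\big\}=t^2-x_2-\tfrac12(t-y^d)^2. \tag{13}$$

The $k+1$ intervals $(t/4,7t/4)$ with $t\in\{1,7^{-1},\dots,7^{-k}\}$ are disjoint, so one of them contains no discretization point. For that $t$, the point $(t,\frac{23}{32}t^2,1)$ satisfies all cuts. Its objective value is $-t^2/32$. ∎

**Remark 4.1.** The same obstruction can arise for a constant indefinite Hessian if, as in [3], $-B^d$ is its negative semidefinite part. Take $\mathcal X=[-1,1]\times[-2,2]$, $\mathcal Y=[-2,2]\times[0,1]$, $f=x_2-\frac34x_1^2$ and
$$g=2x_1y_1-y_1^2+\sqrt{32}\,y_1y_2+y_2^2-20y_2-x_2 .$$
The lower-level solution is $(x_1,0)$, and $\frac12h^TB^dh=2h_1^2-\sqrt8\,h_1h_2+h_2^2$. The maximum in (1) is attained at $h_2=0$. So (13) holds with $t=x_1$ and with $y^d_1$ in place of $y^d$, and the same gap follows. The proof of [3, Proposition 2.3] drops the positive semidefinite part of the Hessian along the active face, but here that part does not vanish. For this reason (CUT) keeps the full Hessian.

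**Example 4.1 (A continuum of active points).** Let $\mathcal X=[-1,1]^4$, $\mathcal Y=[-2,2]^2$, $f=x_4$ and
$$g=x_1y_1+x_2y_2+x_3(\|y\|^2-1)-(\|y\|^2-1)^2-x_4 .$$
Then $G(x)+x_4\ge\max\{\|(x_1,x_2)\|,x_3^2/4\}$. So $x^*=0$ is the unique minimizer, and Assumption 3.1 holds. The active set is the unit circle, and $g(0,y)\le-\operatorname{dist}(y,\mathcal Y^*)^2$. Every active point $z$ is strongly active, because $f+\frac12g(\cdot,z)+\frac12g(\cdot,-z)\equiv0$. Thus Corollary 3.1 applies, although the Reduction Ansatz fails.

Finally, we examine the sharpness of our results for Algorithm 1. In each of the following four problems, $\mathcal Y=[-2,2]$, the set $\mathcal X$ is parametrized by $(t,s)\in[0,1]^2$, and
$$f=s-t^6/2,\qquad g=\gamma(t,y)-s .$$
In every case $f$ and $g$ are polynomials in $(x,y)$, and $x^*=0$ is the unique minimizer. The last column follows directly from $G=\max_y\gamma-s$ and the fact that $f\le0$ means $s\le t^6/2$.

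| Case | $x$ | $\gamma(t,y)$ | $\max_y\gamma$ | Hypotheses at $x^*$ |
|---|---|---|---|---|
| (i) | $(t,s)$ | $2ty-y^2$ | $t^2$ | Assumption 3.1 and the Reduction Ansatz hold, with one active point |
| (ii) | $(t,s)$ | $t^4-(y-t)^2$ | $t^4$ | only upper-level growth fails |
| (iii) | $(t^3,s)$ | $4t^3y-y^4$ | $3t^4$ | only lower-level growth fails |
| (iv) | $(t^2,t^3,s)$ | $2t^3y-t^2y^2$ | $t^4$ | only strong activity in Assumption 3.2(b) fails |

**Proposition 4.2.** *On these problems Algorithm 1 does not stop. In case (i), $\|x^k\|\ge\exp(-C(3/2)^k)$. In cases (ii)–(iv), $\|x^k\|\ge c^k$.*

*Proof.* Let $(t_k,s_k)$ be the parameters of $x^k$, so that $(t_0,s_0)=(1,0)$. For $t>0$, the unique lower-level maximizer is $y=t$, and $\gamma(t,y)\le0$ outside $[0,2t]$.

Suppose that $r:=\min_{d<k}t_d>0$, and let $0<t\le r/4$. Then $|y-y^d|\ge r/2$ for all $y\in[0,2t]$ and $d<k$. By (5), the point with parameters $(t,0)$ satisfies all cuts if $\max_y\gamma(t,y)\le\frac L{42}(r/2)^3$. For a small $c$ depending only on $L$, this holds with $t=cr^{3/2}$ in case (i), and with $t=cr$ in the other cases.

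It follows that $f(x^k)\le-t^6/2<0$. So $x^k$ is infeasible in (SIP), and $t_k\ge t$ because $s_k\ge0$. Induction and $\|x^k\|\ge t_k^3$ give the claims. ∎

Case (i) shows that the exponent 3/2 in Theorem 3.1 cannot be increased for the partition by active points. It also shows that linear independence cannot be omitted from Theorem 3.2. Cases (ii)–(iv) show that neither growth condition, nor strong activity, can be omitted from Theorem 3.1.

## 5. Conclusion

Conic cuts built from the Taylor polynomial at each discretization point give valid lower bounds and need only one lower-level solve per iteration. Under Assumptions 3.1 and 3.2, they reach a violation of $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. This includes problems with Hessians that depend on the upper-level variables, with lower-level solutions that violate strict complementarity, and with continua of active points. In the regular setting of Theorem 3.2, the order is two.

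Our results count iterations with exactly solved subproblems, and we have not tested running times. For nonconvex problems, these will depend on how well a global solver handles the small matrix inequalities. We leave open whether the transversality requirement in Assumption 3.2(b) can be removed, and how to construct patches for nonlinear lower-level constraints.

## Appendix. Standard definitions and results

Let $x^*\in\mathcal X$ satisfy $G(x^*)=0$, and let $\mathcal Y^*$ be its active set.

**Definition A.1 (Order of a minimizer).** The point $x^*$ is a minimizer of order $\rho$ if $f(x)\ge f(x^*)+c\|x-x^*\|^\rho$ for all feasible $x$ near $x^*$.

**Definition A.2 (EMFCQ).** There is a direction $u$ such that $D_1g(x^*,y)u\le-1$ for all $y\in\mathcal Y^*$, and $x+tu\in\mathcal X$ for all $(x,t)\in\mathcal X\times\mathbb R_+$ near $(x^*,0)$.

The second requirement accounts for the host set and is not written out in [3]. It holds if $x^*$ is interior to $\mathcal X$. It also holds if $\mathcal X$ is described by smooth inequalities and $u$ is a strict descent direction for the active ones.

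**Definition A.3 (Reduction Ansatz).** At every $\bar y\in\mathcal Y^*$, the rows of $A_{J(\bar y)}$ are linearly independent, their multipliers in (LLP) are positive, and $D_{2,2}g(x^*,\bar y)$ is negative definite on $\ker A_{J(\bar y)}$.

**Lemma A.1 (Local reduction; [15], see also [2, Section 2.1]).** *Under the Reduction Ansatz, $\mathcal Y^*=\{\bar y^1,\dots,\bar y^p\}$ is finite. There are disjoint neighbourhoods $\mathcal N_i$ of the points $\bar y^i$, and continuously differentiable maps $\pi^i$ with $\pi^i(x^*)=\bar y^i$, such that the following hold for $x$ near $x^*$.*

1. *The point $\pi^i(x)$ is the unique maximizer of $g(x,\cdot)$ on $\mathcal Y\cap\mathcal N_i$, and $J(\pi^i(x))=J(\bar y^i)$.*
2. *The function $G_i(x):=g(x,\pi^i(x))$ is twice continuously differentiable, with $DG_i(x^*)=D_1g(x^*,\bar y^i)$.*
3. *We have $g(x^*,y)\le-c\|y-\bar y^i\|^2$ on $\mathcal Y\cap\mathcal N_i$, and $g(x,y)<0$ for all $y\in\mathcal Y$ outside these neighbourhoods.*
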